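# Noise-Free Measures of Complexity: Only the Spectrum in Long Recordings, None in Intermittent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Winter and Burnley asked that a measure of complexity for intermittent time series be both transformation invariant and free of background noise, and proposed relative entropy (RlEn). We determine which measures have both properties when the signal is recorded through an unknown memoryless channel that is one-to-one on probability laws. The answer has two parts. (1) For smooth first-order Markov signals and one long recording, a continuous functional can be estimated consistently through every such channel if and only if it depends only on the eigenvalues of the transition operator. We give the estimator. RlEn is not of this form. (2) For segments of any fixed length, finitely many generic nonlinear autoregressions with Gaussian innovations, of any lag orders, produce exactly the same segment law through suitable channels. Every noise-free measure is therefore constant on these models. They include every first-order model with a bounded, smooth, non-analytic regression function, and the exponential autoregressions simulated by Li et al. Even channels arbitrarily close to a prescribed one can conceal an arbitrarily large change in RlEn.

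***Keywords:*** Intermittent time series; Relative entropy; Hidden Markov model; Transition operator; Identifiability.

## 1 Introduction

Many physiological experiments produce a succession of short records, such as repeated muscle contractions, EEG epochs or windows of heart rate. A loss of complexity along the succession is read as a sign of fatigue or disease (Pincus, 1991; Pethick et al., 2015). However, the apparatus changes too. Electrodes move, gains drift, and the noise may depend on the amplitude. A measure of complexity should respond to the signal and not to the apparatus.

Following Li et al. (2024), we call such data an *intermittent time series*. There are $J$ segments of length $N$, and a change-point is an index at which the segments begin to differ. Li et al. reduce each segment to a number by a map $\mathcal I$ and search for changes in these numbers. They ask that $\mathcal I$ be *transformation invariant* and *background noise-free*. Their choice is RlEn, the mutual information between an observation and its $m$ predecessors.

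They verify the second property for the innovation variance of a linear Gaussian autoregression. In that model a change of variance only rescales the series, so the second property follows from the first. Noise added by the apparatus does change RlEn (Section 4.2). The question of which maps have both properties therefore remains.

We answer it when the apparatus is an unknown *invertible channel*. This is a random distortion, applied independently at each time, under which distinct input laws have distinct output laws. Examples are one-to-one transformations, additive Gaussian noise and their compositions. The noise may also depend on the state. Table 1 compares three candidates.

**Table 1.** Candidates for $\mathcal I$ on smooth Markov signals recorded through an unknown invertible channel.

| | Rank autocorrelation | RlEn | Spectrum |
|---|:-:|:-:|:-:|
| Invariant under monotone transformations | ✔ | ✔ | ✔ |
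| Recoverable from a long recording | ✘ | ✘ | ✔ |
| Recoverable from segments of fixed length | ✘ | ✘ | ✘ |

*1. Long recordings.* The eigenvalues of the transition operator can be estimated through every invertible channel (Theorem 3.1). Every continuous functional that can be estimated in this way is a function of these eigenvalues (Theorem 3.2).

*2. Segments of fixed length.* Any finitely many generic nonlinear autoregressions have a common recording of length $N$ (Theorems 3.3 and 3.4). The laws agree exactly, so additional segments do not help.

*3. Nearly known noise.* RlEn remains unidentified when the channel is known up to an arbitrarily small error (Theorem 3.6).

Ornstein and Weiss (2007) proved that every consistently estimable isomorphism invariant of finite-valued ergodic processes is a function of entropy. Theorem 3.2 is a result of that type, with noise in place of isomorphism and the spectrum in place of entropy. It is well known that eigenvalues appear as decay rates of observed correlations (Lüscher and Wolff, 1990; Noé et al., 2013), and our estimator is a matrix pencil method (Hua and Sarkar, 1990). The new points are the recovery of the whole spectrum without reversibility or finite rank, and the converse.

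Earlier work on hidden Markov models mostly gives conditions under which everything is identified. With finitely many states, a full-rank transition matrix and an invertible channel, three observations suffice (Gassiat et al., 2016; see also Allman et al., 2009). For continuous states and additive noise, Gassiat et al. (2020) identify the signal under tail and dependence conditions. Our constructions use the description of equivalent hidden Markov models by similar matrices (Gilbert, 1959; Ito et al., 1992). They also use the back-and-forth method, which Harman and Snowden (2022) applied to abstract spaces with multilinear forms. The main difficulty here is that one channel must serve at all times and the signals are given in advance. Each step then requires a real solution of a system of polynomial equations of degree $N$.

Section 2 sets out the model and the estimator, and Section 3 states the results. Section 4 works through two cases, and Section 5 discusses what remains open. The proofs are in the appendices.

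## 2 Methodology

A *signal* is a strictly stationary process $X=(X_t)$ with values in $\mathbb I=[0,1]$. As in Li et al. (2024), a real-valued process is placed on $\mathbb I$ by the logistic function $\psi(x)=1/(1+e^{-x})$. Its RlEn $\mathfrak E(m)$ is the mutual information between $(X_1,\dots,X_m)$ and $X_{m+1}$.

A *channel* is a Markov kernel $Q$ from $\mathbb I$ to $\mathbb I$. The *recording* $Y$ has, given $X$, independent coordinates $Y_t\sim Q(X_t,\cdot)$. The channel is *invertible* if $\mu Q=0$ implies $\mu=0$ for finite signed measures $\mu$.

**Definition 2.1.** Let $N\le\infty$. Write $X\sim_N X'$ if there are invertible channels through which $X$ and $X'$ give the same law of $(Y_t)_{1\le t\le N}$. A map $\mathcal I$ on a class of signals is *$N$-invariant* if $\mathcal I(X)=\mathcal I(X')$ for all members with $X\sim_N X'$.

Thus $N$-invariance only asks that the law of the recording determine the value of $\mathcal I$ for the signal. It holds for every functional of the law of $N$ observations that invertible channels leave unchanged.

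### 2.1 The Spectrum

**Assumption 2.1.** The signal is a Markov chain with marginal law $\nu$. On the space $L^2_0(\nu)$ of centred functions, the operator $Pg(x)=\mathbb E[g(X_1)\mid X_0=x]$ is of trace class and has spectral radius less than one.

The *spectrum* $\Lambda=(\lambda_1,\lambda_2,\dots)$ lists the nonzero eigenvalues of $P$, with algebraic multiplicity, by decreasing modulus. A finite list is continued by zeros. Let $d(\Lambda,\Lambda')$ be the infimum of $\sum|\lambda-\lambda'|$ over pairings of the two lists, after infinitely many zeros have been added to each.

Let $\mathcal C$ be the class of chains with uniform marginal law and a strictly positive transition density $p\in C^1(\mathbb I^2)$. The uniform marginal is a normalization, obtained by the probability integral transform. We identify a chain with $p$ and give $\mathcal C$ the uniform norm. RlEn, which equals $\iint p\log p$, is continuous on $\mathcal C$. Assumption 2.1 holds on $\mathcal C$ by Lemma B.3.

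### 2.2 Change-point Detection

A natural spectral substitute for RlEn is
$$\mathfrak S=-\tfrac12\log(1-|\lambda_1|^2).$$
It equals RlEn for Gaussian AR(1) signals. We estimate it in each segment by replacing $|\lambda_1|$ with $\hat\rho_1$ from Algorithm 1, and then maximize the usual CUSUM statistic. Suppose that $J$ is fixed and $\mathfrak S$ has one jump. By Theorem 3.1, the jump is located exactly with probability tending to one as $N\to\infty$, even if every segment has its own invertible channel.

### 2.3 Algorithm

**Algorithm 1.** *Data:* $Y_1,\dots,Y_N$. *Result:* a finite list $\hat\Lambda$, closed under conjugation.

1. Put $k=\lceil\sqrt{\log N}\rceil$ and $\mathbf f(y)=(2^{-a}\cos\pi ay)_{1\le a\le\log_2N}$, with sample mean $\bar{\mathbf f}$. For $l=k,k+1$ compute
$$\hat C_l=\frac1{N-l}\sum_{t=1}^{N-l}\mathbf f(Y_t)\mathbf f(Y_{t+l})^\top-\bar{\mathbf f}\bar{\mathbf f}^\top .$$
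2. Compute the singular value decomposition $\hat C_k=\sum_i\hat s_i\hat a_i\hat b_i^\top$. Put $\hat\rho_i=(\hat s_i-N^{-1/3})_+^{1/k}$, with $\hat\rho_i=0$ beyond the size of the matrix.
3. Let $r_1<r_2<\cdots$ be the indices $r$ with $\hat\rho_{r+1}<(1-k^{-1/2})\hat\rho_r$, and put $r_0=0$.
4. For $r=r_j$, form $\hat L_r=(\hat s_i^{-1}\hat a_i^\top\hat C_{k+1}\hat b_{i'})_{i,i'\le r}$. Its $r_j-r_{j-1}$ eigenvalues of smallest modulus form group $j$, with ties broken by a fixed rule.
5. Keep group $j$ if it is closed under conjugation and all its moduli are at most $2\hat\rho_{r_j}$. The kept groups form $\hat\Lambda$.

## 3 Theory

We begin with long recordings.

**Theorem 3.1.** *Under Assumption 2.1, and for every invertible channel, $d(\hat\Lambda,\Lambda)\to0$ and $\hat\rho_1\to|\lambda_1|$ in probability as $N\to\infty$.*

**Theorem 3.2.** *(i) Two chains $p,p'\in\mathcal C$ have the same spectrum if and only if there are $p_n\to p$ and $p_n'\to p'$ in $\mathcal C$ with $p_n\sim_\infty p_n'$ for all $n$.*

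*(ii) For a continuous map $\mathcal I:\mathcal C\to\mathbb R$, the following are equivalent.*

- *(a) There are statistics $T_N(Y_1,\dots,Y_N)$ that converge in probability to $\mathcal I(p)$ for every $p\in\mathcal C$ and every invertible channel.*
- *(b) $\mathcal I$ is $\infty$-invariant.*
- *(c) $\mathcal I(p)$ depends only on $\Lambda(p)$.*

The proofs are in Appendices A and B. As an example, take
$$p(x,y)=1+\tfrac15(\cos\pi x+\cos2\pi x)(\cos\pi y-\cos2\pi y).$$
Then $P^2=0$, so this chain has the spectrum of an independent sequence. Its RlEn and its lag-one rank autocorrelation are positive, so neither functional satisfies (a). Continuity cannot be dropped from the theorem. The rank of $P$ is $\infty$-invariant by (A.2) below, and the example shows that it is not spectral.

We turn to segments of fixed length. Let $V$ be the separable Banach space of real power series $u(x)=\sum c_kx^k$ on $\mathbb I$ with $\|u\|=\sum|c_k|2^k<\infty$. Fix $N<\infty$. Let $\mathcal W_n$ be the set of words of length $1,\dots,N$ over $\{0,\dots,n\}$ whose first and last letters are nonzero. For $\mathbf u=(u_1,\dots,u_n)\in V^n$ and $u_0=1$, define
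$$M_n(\mathbf u)=\Big(\mathbb E\prod\nolimits_{t=1}^{|w|}u_{w_t}(X_t)\Big)_{w\in\mathcal W_n}.$$
Let $\Theta_{\mathbf u}(v)$ consist of the coordinates of $M_{n+1}(\mathbf u,v)$ that involve $v$. A point is *regular* for a map if the derivative there is onto.

**Definition 3.1.** A tuple $\mathbf u$ is *extendable* if $\Theta_{\mathbf u}$ has a regular zero in $V$. The signal is *flexible* if extendable tuples are dense in $V^n$ for all $N\ge1$ and $n\ge0$.

**Theorem 3.3.** *Let $N<\infty$. Any finitely many flexible signals give one and the same law of $(Y_1,\dots,Y_N)$ through suitable invertible channels. These channels can be chosen with strictly positive, real-analytic densities.*

The next theorem shows that flexibility is typical in the model of Li et al. (2024),
$$X_t=F(X_{t-1},\dots,X_{t-m})+\sigma\varepsilon_t. \tag{1}$$
Here $\sigma>0$, and $\varepsilon_t$ is standard normal and independent of the past. For bounded $F$, Doeblin's condition gives a unique stationary solution. For $s\in\{0,1,\dots,\infty\}$, let $\mathcal F_m^s$ consist of the functions $F(z)=\tilde F(\psi(z_1),\dots,\psi(z_m))$ with $\tilde F\in C^s(\mathbb I^m)$. It carries the topology of $C^s(\mathbb I^m)$.

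**Theorem 3.4.** *For every $\sigma>0$, the stationary solution of (1) is flexible in each of the following cases.*

- *(a) $m=1$, and $F$ is bounded, infinitely differentiable and not real-analytic.*
- *(b) $m=1$ and $F(x)=c+\chi(x)e^{-\gamma x^2}$, where $\gamma>0$ and $\chi$ is a nonzero polynomial.*
- *(c) $m$ and $s$ are arbitrary, and $F$ belongs to a certain dense $G_\delta$ subset of $\mathcal F_m^s$.*

*Moreover, flexible chains are dense in $\mathcal C$.*

Theorem 3.3 is proved in Appendix C, and Theorem 3.4 in Appendices D and E. Together they give the following.

**Corollary 3.5.** *Let $N<\infty$. Every $N$-invariant map, continuous or not, is constant on the flexible signals in its domain. Every continuous $N$-invariant map on $\mathcal C$, or on $\mathcal F_m^s$ with $\sigma$ fixed, is constant.*

The channels in Theorem 3.3 may be very noisy. The last result, proved in Appendix E, shows that RlEn is lost under weak noise too.

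**Theorem 3.6.** *Let $X$ be a flexible solution of (1) with $F$ bounded and continuous. Let $q_0$ be any strictly positive continuous channel density on $\mathbb I^2$, and let $N,b<\infty$ and $\epsilon>0$. Then there is a solution $X'$ of (1), for some $F'\in\mathcal F_m^\infty$ and $\sigma'>0$, whose RlEn exceeds $b$ and which satisfies $X\sim_NX'$. Both channel densities can be taken uniformly within $\epsilon$ of $q_0$.*

Suppose that the segments are independent, and that at some index the first signal and its channel are replaced by the second. RlEn can jump by an arbitrarily large amount, while the channel density moves by at most $2\epsilon$. The data have the same law as if nothing had changed. No test has power above its level against this alternative, however large $J$ is.

## 4 Case Study

### 4.1 Case 1: Nonlinear signals

In their third simulation, Li et al. (2024) use RlEn to separate the first-order models with $\sigma=0.2$ and
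$$F_1(x)=0.138+(0.316+0.982x)e^{-3.89x^2},\qquad F_2(x)=-0.437-(0.659+1.260x)e^{-3.89x^2}.$$
Their segments have length $N=500$. Both models are flexible by Theorem 3.4(b), so they have a common recording of that length. Hence no functional of the segment law that separates these two models is unchanged by all invertible channels.

If $F$ in Theorem 3.4(a) is strictly increasing, then $Y_1,Y_2,Y_3$ are conditionally independent injective measurements of $X_2$. One might then expect identification from the diagonalization argument of Hu and Schennach (2008). Theorem 3.3 shows that injectivity does not suffice here. The uniqueness theorem for spectral decompositions used in that argument concerns bounded operators, and conjugation by a compact injective operator need not produce one.

### 4.2 Case 2: Linear signals

Let $X$ be a Gaussian AR(1) process with unit variance and coefficient $\phi$. By Mehler's formula, $\Lambda=(\phi,\phi^2,\dots)$. Hence $\mathfrak S=\mathfrak E(1)=-\frac12\log(1-\phi^2)$.

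After Gaussian noise of variance $v$ is added, RlEn at lag order one becomes $-\frac12\log\{1-\phi^2/(1+v)^2\}$. It therefore takes the same value for $(\phi,v)=(0.8,1/7)$ as for $(\phi,v)=(0.7,0)$. The estimates of $\mathfrak S$ converge to about $0.511$ and $0.337$ respectively. These limits are the same for every invertible channel.

## 5 Discussion

The two requirements of Li et al. (2024) lead to a complete answer on $\mathcal C$. Among continuous maps, a long recording admits exactly the functions of the spectrum, and segments of fixed length admit only constants. Many short records therefore cannot replace one long record. It also follows that the convergence in Theorem 3.1 is not uniform over channels. We have not studied Algorithm 1 numerically.

Two questions remain open here. Theorem 3.2 concerns all smooth first-order chains, and long recordings may identify more within model (1) or at a fixed higher order. Our channels also have state-dependent noise, so the results do not classify the invariants of smaller families, such as additive noise followed by an unknown transformation.

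## Appendix A: Consistency of the spectrum estimator

For a trace-class operator $K$ with singular values $s_i(K)$, put $g_i=(s_1(K)\cdots s_i(K))^{1/i}$. The product inequalities of Weyl and Horn (Gohberg and Krein, 1969, Chapter II) and Carleman's inequality give, respectively,
$$|\lambda_i(K)|\le g_i,\qquad s_i(K^k)\le g_i^k,\qquad \sum\nolimits_i g_i\le e\|K\|_1. \tag{A.1}$$

*Proof of Theorem 3.1.*

*Step 1: covariances.* Let $\mathbf f_\infty:\mathbb I\to\ell^2$ be the untruncated version of $\mathbf f$. Define $R:\ell^2\to L_0^2(\nu)$ by centring the function $x\mapsto\int\langle v,\mathbf f_\infty(y)\rangle Q(x,dy)$. Then $\|R\|\le1$ and
$$C_l:=\operatorname{Cov}\{\mathbf f_\infty(Y_0),\mathbf f_\infty(Y_l)\}=R^*P^lR,\qquad l\ge1. \tag{A.2}$$
If $g\in L_0^2(\nu)$ is orthogonal to the range of $R$, all cosine coefficients of the measure $(g\nu)Q$ vanish. Invertibility gives $g=0$. Thus $R$ has dense range.

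Consider two summands in an entry of $\hat C_l$ whose time windows are $i\ge1$ steps apart. By the Markov property, their covariance is at most $\|P^i\|$ times the product of their uniform norms. Since $\sum_i\|P^i\|<\infty$, we get $\mathbb E\|\hat C_l-C_l\|_{\rm HS}^2=O(k/N)$, including the truncation error. We may therefore work on the event that $\|\hat C_l-C_l\|\le N^{-1/3}$ for $l=k,k+1$. There, (A.1) with $K=P$ gives $\hat\rho_i\le g_i$ for all $i$. Note that $N^{-1/3}=o(\rho^k)$ for every $\rho>0$.

*Step 2: moduli.* Suppose that $|\lambda_r|>\rho>|\lambda_{r+1}|$. Let $\Pi$ be the spectral projection of $P$ for $\lambda_1,\dots,\lambda_r$. Let $E$ be its range and $L=P|_E$. Then
$$\hat C_l=UL^lW+O(\rho^k),\qquad l=k,k+1, \tag{A.3}$$
where $U=R^*|_E$ is injective and $W=\Pi R$ is onto $E$.

By the Jordan form of $L$, the ratio $s_i(UL^kW)/|\lambda_i|^k$ and its inverse are $O(k^r)$ for $i\le r$. Hence
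$$\hat\rho_i=|\lambda_i|\{1+O(k^{-1}\log k)\}\quad(i\le r),\qquad \limsup\hat\rho_{r+1}\le\rho .$$
If $P$ has no nonzero eigenvalue, the last bound holds with $r=0$ and any $\rho>0$. In all cases $\hat\rho_i\to|\lambda_i|$ for every $i$. Moreover, a fixed $i$ with $\lambda_i\ne0$ is eventually selected in step 3 of the algorithm if $|\lambda_i|>|\lambda_{i+1}|$, and eventually not selected otherwise.

*Step 3: eigenvalues.* Let $W^+$ be the right inverse of $W$ with range $E'=(\ker W)^\perp$, and put $T=W^+LW$. Then $T$ leaves $E'$ invariant and is similar to $L$ there. By (A.3), $\hat C_{k+1}=\hat C_kT+O(\rho^k)$. As $\rho^k/\hat s_r\to0$,
$$\hat L_r=(\hat b_i^\top T\hat b_{i'})_{i,i'\le r}+o(1).$$
For $i\le r$, the vector $\hat b_i=\hat C_k^\top\hat a_i/\hat s_i$ lies within $o(1)$ of $E'$. So $\hat b_1,\dots,\hat b_r$ are within $o(1)$ of an orthonormal basis of $E'$. The characteristic polynomial of $\hat L_r$ therefore converges to that of $L$.

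*Step 4: the tail.* The groups up to index $r$ converge to $\lambda_1,\dots,\lambda_r$ and are eventually kept. The later kept groups have total modulus at most $2\sum_{i>r}\hat\rho_i$. Since $\hat\rho_i\le g_i$, dominated convergence gives
$$\limsup d(\hat\Lambda,\Lambda)\le3\sum\nolimits_{i>r}|\lambda_i| .$$
Let $r\to\infty$, or take $r$ to be the number of nonzero eigenvalues if this is finite. ∎

## Appendix B: Classification for long recordings

**Lemma B.1.** *Consider finitely many signals $X^j$, and let $N\le\infty$. For each $j$, let $u_0^j=1,u_1^j,u_2^j,\dots$ span a dense subspace of $C(\mathbb I)$. Suppose that $\mathbb E\prod_tu^j_{w_t}(X^j_t)$ does not depend on $j$ for any finite word $w$ of length at most $N$. Let $\epsilon_i>0$ be such that $\sum_i\epsilon_i\|u_i^j\|_\infty<\infty$ and the functions*
$$q_j(x,y)=1+\sum\nolimits_{i\ge1}\epsilon_iu_i^j(x)\cos\pi iy$$
*are positive. Then the $q_j$ are invertible channel densities and give the same law of $(Y_t)_{1\le t\le N}$.*

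*Proof.* Each $q_j$ integrates to one in $y$. Expanding $\mathbb E\prod_tq_j(X_t^j,y_t)$ shows that the joint densities do not depend on $j$. If $\int q_j(x,\cdot)\,\mu(dx)=0$, then taking cosine coefficients gives $\int u_i^j\,d\mu=0$ for all $i\ge0$. Hence $\mu=0$. ∎

Any sufficiently small weights $\epsilon_i$ satisfy the conditions of the lemma.

A matrix is *cyclic* if it is similar to the companion matrix of its characteristic polynomial. Every real matrix is a limit of real cyclic matrices with the same characteristic polynomial. To see this, join the real Jordan blocks of each eigenvalue by small superdiagonal entries or blocks.

**Lemma B.2.** *Let $K$ be of trace class on a real, separable, infinite-dimensional Hilbert space. Let $\Lambda_n$ be finite lists, closed under conjugation, with $d(\Lambda_n,\Lambda(K))\to0$. Then there are finite-rank operators $K_n$ with $\Lambda(K_n)=\Lambda_n$ and $\|K_n-K\|_1\to0$.*

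*Proof.* Fix $\rho>0$ that is not the modulus of an eigenvalue. Put $\gamma(\rho)=\sum_i\min(\rho,g_i)$, which tends to zero with $\rho$ by (A.1). Let $E$ be the spectral subspace for the eigenvalues of modulus above $\rho$. On $E\oplus E^\perp$, the operator $K$ is block upper triangular. Its diagonal blocks are $L=K|_E$ and an operator of spectral radius below $\rho$.

Compress $K$ to a large finite-dimensional subspace containing $E$. We can arrange that this costs less than $\rho$ in trace norm and that the compressed lower block $D$ still has spectral radius below $\rho$. Compression does not increase singular values. So (A.1) gives $\sum_i|\lambda_i(D)|\le\gamma(\rho)$.

Put $D$ in real Schur form. Its diagonal blocks are scalars or matrices $\left(\begin{smallmatrix}a&b\\c&a\end{smallmatrix}\right)$ with $bc<0$, whose eigenvalues have squared modulus $a^2+|bc|$. Delete all diagonal entries, and in each $2\times2$ block delete whichever of $b,c$ has smaller modulus. This makes $D$ nilpotent at a cost of at most $2\gamma(\rho)$.

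Replace $L$ by a cyclic matrix with the same characteristic polynomial, at a cost below $\rho$. By changing the coefficients of its companion form, give it the members of $\Lambda_n$ of modulus above $\rho$ as eigenvalues. This costs $o(1)$ as $n\to\infty$.

Finally, realize the other members of $\Lambda_n$ by a real normal matrix on a new orthogonal subspace. This costs at most $\gamma(\rho)+o(1)$. The total cost is at most $2\rho+3\gamma(\rho)+o(1)$, and we let $\rho\to0$ slowly. ∎

Call $p$ *elementary* if $p(x,y)=1+\eta(x)^\top\xi(y)$, where $\xi$ and $\eta$ are finite vectors of cosine polynomials with mean zero. The spectrum of $p$ is then the nonzero spectrum of $K=\int\xi\eta^\top dx$.

We can *adjust* $K$ by any matrix $\Delta$. Write the singular value decomposition $\Delta=\sum_i s_ia_ib_i^\top$ and take distinct unused frequencies $k_i$. Add
$$\sum\nolimits_i\sqrt{2s_i}\,a_i\cos\pi k_ix\quad\text{to }\xi,\qquad\sum\nolimits_i\sqrt{2s_i}\,b_i\cos\pi k_ix\quad\text{to }\eta .$$
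This replaces $K$ by $K+\Delta$. It moves $\xi$ and $\eta$ uniformly by at most $(2\|\Delta\|_1)^{1/2}$ in Euclidean norm.

**Lemma B.3.** *Every $p\in\mathcal C$ satisfies Assumption 2.1. If finite lists $\Lambda_n$, closed under conjugation, satisfy $d(\Lambda_n,\Lambda(p))\to0$, then for large $n$ there are elementary $p_n\in\mathcal C$ with $\Lambda(p_n)=\Lambda_n$ and $p_n\to p$.*

*Proof.* Integration by parts gives $p(x,y)-1=\langle\eta(x),\xi(y)\rangle$ in $L^2(\mathbb I)$, where
$$\eta(x)(t)=\partial_tp(x,t),\qquad\xi(y)(t)=t-\mathbb 1(t>y).$$
Both maps are continuous and have mean zero. Thus $P$ is a product of two Hilbert–Schmidt operators. The reverse product is the trace-class operator $K=\int\xi\otimes\eta\,dx$, which has the same nonzero spectrum. Also $\|P\|\le1-\min p$.

Approximate $\xi$ and $\eta$ uniformly by the Fejér means of their cosine series. These take values in finite-dimensional subspaces, and the corresponding operators converge to $K$ in trace norm. Adjust them to equal the $K_n$ of Lemma B.2. The resulting $p_n$ converge uniformly to $p$, so they are eventually positive. ∎

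**Lemma B.4.** *If elementary $p,p'\in\mathcal C$ have the same spectrum, arbitrarily small perturbations of them in $\mathcal C$ satisfy $p\sim_\infty p'$.*

*Proof.* Pad the vectors with zeros to a common dimension $r$. Then $K$ and $K'$ have the same characteristic polynomial. Small adjustments make both cyclic, and hence similar. Replacing $(\xi',\eta')$ by $(T\xi',T^{-\top}\eta')$ leaves $p'$ unchanged, so we may assume that $K=K'$.

Take an integer $D\ge3$ above all frequencies in use and a small $\tau>0$. In both models, add $\tau\cos\pi D^ax$ to $\xi_a$ and $\tau\cos\pi D^{r+a}x$ to $\eta_a$, for $1\le a\le r$. This does not change $K$.

Adjoin $\xi_0=\eta_0=1$. The products $\xi_a\eta_b$, for $0\le a,b\le r$, have distinct degrees and are therefore linearly independent. Hence $A(u)=\int u\,\xi\eta^\top dx$ maps $C(\mathbb I)$ onto all $(r+1)\times(r+1)$ matrices. The same holds for $A'$, and $A(1)=A'(1)$. Multiplying the transition densities gives
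$$\mathbb E\prod\nolimits_{t=1}^k v_t(X_t)=\{A(v_1)\cdots A(v_k)\}_{00}. \tag{B.1}$$
Put $u_{2j-1}=u'_{2j}=\cos\pi jx$ for $j\ge1$. Choose $u_{2j}$ and $u'_{2j-1}$ so that $A(u_i)=A'(u_i')$ for all $i$. Lemma B.1 applies with $N=\infty$. ∎

*Proof of Theorem 3.2.* (i) Suppose that $\Lambda(p)=\Lambda(p')$. Apply Lemma B.3 to both chains, taking for $\Lambda_n$ the eigenvalues of modulus above $1/n$. Then apply Lemma B.4.

Conversely, $p_n\sim_\infty p_n'$ implies $\Lambda(p_n)=\Lambda(p_n')$ by Theorem 3.1. The nonzero eigenvalues of compact operators, with their multiplicities, are continuous in operator norm. So $\Lambda(p)=\Lambda(p')$.

(ii) Statement (a) implies (b), because equal laws give equal limits. Statement (b) implies (c) by (i) and continuity.

Suppose that $\mathcal I=\Phi\circ\Lambda$. By Lemma B.3, finite conjugation-closed lists $\Lambda_n$ that converge to $\Lambda(p)$ eventually lie in the domain of $\Phi$, and $\Phi(\Lambda_n)\to\mathcal I(p)$. In particular, among such lists the domain of $\Phi$ is open and $\Phi$ is continuous on it. Extend $\Phi$ by zero. By Theorem 3.1, $T_N=\Phi(\hat\Lambda)$ satisfies (a). ∎

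## Appendix C: Common recordings of flexible signals

We use the fact that a nonzero continuous polynomial on a Banach space is nonzero on a dense open set. It follows that if a polynomial map into $\mathbb R^k$ has one regular point, its regular points form a dense open set. The map is open on that set.

**Lemma C.1.** *Fix $N$ and $n$.*

- *(a) Extendability is an open condition in $\mathbf u$ and in the law of $(X_1,\dots,X_N)$, under weak convergence.*
- *(b) If $\mathbf u$ is extendable, then $\Theta_{\mathbf u}$ attains every value at a regular point.*
- *(c) If $\mathbf u$ is regular for $M_n$ and $v$ is regular for $\Theta_{\mathbf u}$, then $(\mathbf u,v)$ is regular for $M_{n+1}$.*

*Proof.* (a) Restrict $\Theta_{\mathbf u}$ to a finite-dimensional affine subspace through a regular zero, chosen so that the derivative there is invertible. The restriction is a polynomial map of degree at most $N$. Its coefficients depend continuously on $\mathbf u$ and on the law. Apply the implicit function theorem.

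(b) All small values are attained at regular points. Replacing $v$ by $\tau v$ multiplies each coordinate of $\Theta_{\mathbf u}$ by a positive power of $\tau$, and preserves regularity. Let $\tau\to\infty$.

(c) The derivative is block triangular with surjective diagonal blocks. ∎

Call a tuple *good* if it is extendable and regular for $M_n$. For a flexible signal the empty tuple is good. By Lemma C.1 and induction, the good tuples form a dense open subset of every $V^n$.

*Proof of Theorem 3.3.* Let $M_n^j$ be the moment map of the signal $X^j$. We construct good tuples $\mathbf u^j\in V^n$ such that $M_n^j(\mathbf u^j)$ does not depend on $j$, starting with $n=0$. Fix a schedule in which every pair $(j,x^k)$, with $k\ge0$, occurs infinitely often.

At stage $n$, let $(j_0,x^k)$ be the scheduled pair. Choose $v^{j_0}$ within $2^{-n}$ of $x^k$ and regular for the map $\Theta$ of $X^{j_0}$. By Lemma C.1(b), for each other $j$ there is a regular $v^j$ with the same new moments. The tuples $(\mathbf u^j,v^j)$ are regular and have a common image.

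Take balls $B_j$ of radius below $2^{-n}$ around these tuples, consisting of regular points. The sets $M_{n+1}^j(B_j)$ are open and have a common point. The image of the good tuples in $B_j$ is open and dense in $M^j_{n+1}(B_j)$. These finitely many images therefore intersect. Choose good preimages of a point of the intersection. This completes the stage.

Each entry moves by less than $2^{-n}$ at stage $n$, so it converges to some $u_i^j\in V$. The moments still agree in the limit. By stationarity they also agree for words that begin or end with $0$. For each $j$, every monomial is a limit of a subsequence of $(u_i^j)_i$. Lemma B.1 now applies. If the $\epsilon_i$ decrease fast enough, the series for $q_j$ converge uniformly on a complex neighbourhood of $\mathbb I^2$. ∎

## Appendix D: A criterion for flexibility

The first lemma goes back to Amitsur (1965).

**Lemma D.1.** *Let $\mathcal S$ be a finite-dimensional space of linear maps between real vector spaces, all of whose nonzero members have infinite rank. For every finite-dimensional subspace $E$ of the target, there is an $x$ such that $S\mapsto Sx+E$ is injective on $\mathcal S$.*

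*Proof.* By passing to the quotient, we may take $E=0$. Choose $x$ to maximize $\dim\mathcal Sx$, and let $S_1x,\dots,S_kx$ be a basis of $\mathcal Sx$. Suppose that $Sx=0$, and take any $x'$. For $\tau\neq0$, the $k+1$ vectors $S_i(x+\tau x')$ and $Sx'=\tau^{-1}S(x+\tau x')$ are dependent. Letting $\tau\to0$ gives $Sx'\in\mathcal Sx$. Thus $S$ has finite rank, and so $S=0$. ∎

We write $x\otimes y$ for the operator $g\mapsto y(g)x$.

**Proposition D.2.** *Let $H$ be a real Banach space, $\mathbf 1\in H$ and $\omega\in H^*$. Let $A$ be a bounded linear map from $V$ to the bounded operators on $H$ such that*
$$\mathbb E\prod\nolimits_{t=1}^kv_t(X_t)=\omega A(v_1)\cdots A(v_k)\mathbf 1$$
*for all $k$ and all $v_t\in V$. Put $B_0=A(1)$. Suppose that subspaces $H_0\subset H$ and $H_1\subset H^*$ satisfy the following conditions.*

- *(C1) $H_1$ separates the points of $H$, and $\omega$ does not vanish identically on $H_0$.*
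- *(C2) The norm closure $\mathcal B$ of $A(V)$ contains $x\otimes y$ for all $x\in H_0$ and $y\in H_1$.*
- *(C3) $B_0$ is compact, and $B_0^kH_0$ is infinite-dimensional for every $k$.*

*Then $X$ is flexible.*

*Proof.* Fix $N$ and $n$. For operators $B_1,\dots,B_n$ and a word $w$, put $B_w=B_{w_1}B_{w_2}\cdots$. Let $\mathcal U$ be the set of words over $\{0,\dots,n\}$ of length less than $N$, including the empty word. Let $\mathcal U_L$ and $\mathcal U_R$ consist of those that do not begin, respectively end, with $0$. Write $\star$ for the letter $n+1$. Let $\mathcal P$ be the set of words in $\mathcal W_{n+1}$ that end with $\star$, and put $r=|\mathcal P|+|\mathcal U_L|$.

*Step 1: fresh vectors.* Write a nonzero polynomial as $\chi(z)=\chi_1(z)z^k$ with $\chi_1(0)\ne0$. By compactness, $\chi_1(B_0)$ has a finite-dimensional kernel. So $\chi(B_0)$ has infinite rank on $H_0$, by (C3). By (C1), the map $y\mapsto y\chi(B_0)|_{H_0}$ has infinite rank on $H_1$.

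Repeated use of Lemma D.1 gives any finite number of *fresh* vectors $x\in H_0$, meaning that $\mathbf 1$ and all the $B_0^kx$ with $0\le k\le N$ are linearly independent. Likewise there is any finite number of fresh $y\in H_1$, meaning that $\omega$ and all the $yB_0^k$ are independent on $H_0$.

*Step 2: independence of words.* We claim that the following hold, with $B_i=A(u_i)$, for a dense set of $\mathbf u\in V^n$.

- (L) The functionals $\omega B_w$, for $w\in\mathcal U_L$, are independent on $H_0$.
- (R) There are $z_1,\dots,z_r\in H_0$ such that the vectors $B_wz_a$ ($w\in\mathcal U$, $1\le a\le r$) and $B_w\mathbf 1$ ($w\in\mathcal U_R$) are independent.

If either property holds at one point of $\mathcal B^n$, it is witnessed by a nonzero determinant that is a continuous polynomial in $B_1,\dots,B_n$. This polynomial is then nonzero somewhere on $A(V)^n$, and hence for a dense open set of $\mathbf u$. So it suffices to realize each property separately in $\mathcal B^n$.

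For (R), consider the pairs $(w,a)$ with $w\in\mathcal U$ and $1\le a\le r$, and the pairs $(w,0)$ with $w\in\mathcal U_R$. Write $w=0^kw'$, where $w'$ does not begin with $0$, and set $v(w,a)=B_0^kx_{w',a}$. Here $x_{\emptyset,0}=\mathbf 1$, which occurs only with $k=0$, and all other $x_{w',a}$ are fresh. The vectors $v(w,a)$ are independent. By (C1) and (C2), there are $B_i\in\mathcal B$ with $B_iv(w,a)=x_{iw,a}$ whenever $|w|\le N-2$. By induction $B_wx_{\emptyset,a}=v(w,a)$, which gives (R).

For (L), write $w\in\mathcal U_L$ as $w'0^k$, where $w'$ does not end with $0$. Set $l(w)=y_{w'}B_0^k$, with $y_\emptyset=\omega$ and all other $y_{w'}$ fresh. Take vectors $x_w\in H_0$ dual to the $l(w)$, and put $B_i=\sum_{|w|\le N-2}x_w\otimes y_{wi}$. Then $\omega B_w=l(w)$, which gives (L).

*Step 3: extension.* Let $\mathbf u$ satisfy (L) and (R). We first find $x_p\in H_0$, for $p\in\mathcal P$, such that
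$$\omega B_wx_p=\mathbb 1(p=w\star)\qquad(w\in\mathcal U_L), \tag{D.1}$$
and such that the vectors $B_wx_p$ ($w\in\mathcal U$) and $B_w\mathbf 1$ ($w\in\mathcal U_R$) are independent.

By (L), equation (D.1) has solutions $x_p^0$. By the choice of $r$, the span of the $z_a$ contains independent vectors $x_p'$, for $p\in\mathcal P$, that are annihilated by all $\omega B_w$ with $w\in\mathcal U_L$. They inherit the independence in (R). So $x_p=x_p^0+\tau x_p'$ works for large $\tau$.

Let $t$ be a real vector indexed by $\mathcal W_{n+1}\setminus\mathcal W_n$, and put $t_w=0$ for words longer than $N$. By (C1) there are $y_p^t\in H_1$, affine in $t$, with
$$y^t_p(B_wx_{p'})=\mathbb 1(p'=pw\star)\quad(w\in\mathcal U),\qquad y_p^t(B_w\mathbf 1)=t_{pw}\quad(w\in\mathcal U_R).$$
Put $B_\star(t)=\sum_px_p\otimes y_p^t\in\mathcal B$. This is the usual prefix-tree realization of a weighted automaton. It satisfies $\omega B_wB_\star(t)=y^t_{w\star}$ for $w\in\mathcal U_L$, and $y_p^tB_wB_\star(t)=y^t_{pw\star}$ whenever $pw\star\in\mathcal P$. Reading a word from left to right gives
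$$\omega B_w\mathbf 1=t_w\qquad\text{for all }w\in\mathcal W_{n+1}\setminus\mathcal W_n .$$

Choose an affine family $v(t)\in V$ such that the coefficients of $A(v(t))$ are close to those of $B_\star(t)$. Then $t\mapsto\Theta_{\mathbf u}(v(t))$ is a polynomial map of degree at most $N$ whose coefficients are close to those of the identity. It has a zero with invertible derivative. Hence $\mathbf u$ is extendable. ∎

## Appendix E: Flexibility of nonlinear autoregressions

We use a state-affine representation, in the sense of Sontag (1979). For $1\le j\le r$, let $a_{jk}$ ($1\le k\le m$) and $b_{jk}$ ($1\le k<m$) be bounded continuous functions on $\mathbb R$. Let $\theta(x)=(a(x),b(x))$ be the vector of all of them, and put
$$F(z_1,\dots,z_m)=\sum_{j=1}^r\sum_{k=1}^m b_{j1}(z_1)\cdots b_{j,k-1}(z_{k-1})\,a_{jk}(z_k). \tag{E.1}$$

**Lemma E.1.** *Let $\beta>\sup_x|\theta(x)|_\infty$. Suppose that no nonzero holomorphic function $G$ on $\mathbb C\times\{|\theta|_\infty<\beta\}$ with $|G(x,\theta)|\le Ce^{C|x|}$ vanishes at all points $(x,\theta(x))$, $x\in\mathbb R$. Then model (1) with $F$ as in (E.1) is flexible.*

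*Proof.* For $s\in\mathbb C^{rm}$, put $\kappa(s)=\sum_js_{j1}$ and $(\Gamma_\theta s)_{jk}=a_{jk}+b_{jk}s_{j,k+1}$. The last term is omitted when $k=m$. The recursion $S_{t+1}=\Gamma_{\theta(X_t)}S_t$ defines $S_t$ as a function of $X_{t-1},\dots,X_{t-m}$, and $X_t=\kappa(S_t)+\sigma\varepsilon_t$.

Let $\mathbb D$ be the polydisc $|s_{jk}|<R_k$, where $R_m=\beta+1$ and $R_k=\beta+\beta R_{k+1}+1$. For $|\theta|_\infty<\beta$, the maps $\Gamma_\theta$ send $\mathbb D$ into one compact subset of $\mathbb D$. Let $H$ be the space of bounded holomorphic functions on $\mathbb D$ that are real at real points. On its complexification define
$$T(x,\theta)g(s)=h_x(s)\,g(\Gamma_\theta s),\qquad h_x(s)=\exp\{(x\kappa(s)-\kappa(s)^2/2)/\sigma^2\}.$$
These operators are compact by Montel's theorem. They are holomorphic in $(x,\theta)$ by Cauchy's estimates, and have norm at most $Ce^{C|x|}$.

With $\varphi_\sigma$ the $N(0,\sigma^2)$ density, put
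$$A(u)=\int u(\psi(x))\,\varphi_\sigma(x)\,T(x,\theta(x))\,dx .$$
The conditional mean of $u(\psi(X_t))g(S_{t+1})$ given the past is $A(u)g(S_t)$. So the moment formula of Proposition D.2 holds, with $\omega g=\mathbb Eg(S_1)$ and $\mathbf 1$ the constant function.

Let $H_0$ be spanned by the $h_x$ with $x$ real. Let $H_1$ be spanned by the evaluations $\delta_a$ with $a\in(-\beta,\beta)^{rm}$. Condition (C1) follows from the identity theorem and from $\omega h_x>0$.

Suppose that a bounded functional $\Phi$ on the operators annihilates $A(V)$. The continuous integrable function $\varphi_\sigma(x)\Phi T(x,\theta(x))$ is orthogonal to all polynomials in $\psi(x)$, so it vanishes. Extend $\Phi$ complex-linearly and apply the hypothesis to $G=\Phi T$. This gives $\Phi T\equiv0$. In particular, $\Phi$ annihilates $T(x,(a,0))=h_x\otimes\delta_a$. The Hahn–Banach theorem gives (C2).

The operator $B_0=A(1)$ is compact. Suppose that $B_0g=0$. Evaluate this at real points $s$ whose only nonzero coordinate is $s_{11}$. Since $\Gamma_\theta s$ does not involve $s_{11}$,
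$$\int\varphi_\sigma(x)e^{xs_{11}/\sigma^2}g(a(x))\,dx=0$$
for $s_{11}$ in an interval. Hence $g(a(x))=0$ for all $x$. The hypothesis with $G(x,\theta)=g(a)$ gives $g=0$. So $B_0$ is injective. As $H_0$ is infinite-dimensional, (C3) holds. ∎

We also need a continuity property of (1). Fix $\sigma$, and let continuous, uniformly bounded $F_n$ converge locally uniformly to $F$. Then the stationary laws converge weakly. Indeed, they are tight, and every limit is a stationary solution for $F$, which is unique.

*Proof of Theorem 3.4.* In (a) and (b) we take $m=r=1$ and $\theta=F$. Suppose that a nonzero $G$ as in Lemma E.1 vanishes on the graph of $F$.

(a) Fix $x_0$. By the Newton–Puiseux theorem and continuity, on each side of $x_0$ the function $F$ agrees locally with a convergent series in a fractional power of $|x-x_0|$. Since $F$ is infinitely differentiable, both series equal its Taylor series at $x_0$. Thus $F$ is analytic at every point, a contradiction.

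(b) Write $G=(\theta-c)^kG_1$ with $G_1(\cdot,c)\not\equiv0$. By Cauchy's estimates, $G_1$ and $\partial_\theta G_1$ are $O(e^{C|x|})$ for $\theta$ near $c$. For real $x$ of large modulus we have $F(x)\ne c$, so $G_1(x,F(x))=0$. Therefore $G_1(x,c)=O(e^{-\gamma x^2/2})$ on $\mathbb R$, and its Fourier transform is entire. By the Paley–Wiener theorem, that transform also has compact support. Hence $G_1(\cdot,c)\equiv0$, a contradiction.

(c) Fix $N$, $n$ and a member $O$ of a countable base of $V^n$. By Lemma C.1(a) and the continuity property, the set of $F$ for which $O$ contains an extendable tuple is open. So the flexible $F$ form a $G_\delta$ set.

It remains to prove density. Polynomials in $\psi(z_1),\dots,\psi(z_m)$ are dense in $\mathcal F_m^s$. Each has the form (E.1), with a vector $\theta^0$ of polynomials in $\psi$. For small $\tau>0$, replace its $i$th coordinate by
$$\theta_i=\theta_i^0+\tau f_i,\qquad f_i(x)=\exp\{-(\psi(x)-\tfrac12)^{-2i}\}.$$
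This is a small perturbation in $\mathcal F_m^s$. Put $f_0=|x|$. As $x\to0$, each $f_i$ is smaller than every power of $f_{i-1}$.

Every nonzero holomorphic germ $\tilde G(x,t_1,\dots,t_i)$ at the origin satisfies $|\tilde G(x,f_1,\dots,f_i)|\ge f_i^{\,l}$ for some $l$ and all small real $x\neq0$. This is clear for $i=0$. It follows for larger $i$ by induction, on writing $\tilde G=t_i^k\{\tilde G_0(x,t_1,\dots,t_{i-1})+O(t_i)\}$ with $\tilde G_0\ne0$. If $G\neq0$, then $\tilde G(x,t)=G(x,\theta^0(x)+\tau t)$ is a nonzero germ. So $G$ cannot vanish on the graph of $\theta$, and Lemma E.1 applies.

*Density in $\mathcal C$.* By Lemma B.3 and the proof of Lemma B.4, we may start from $p(x,y)=\sum_{a=0}^r\eta_a(x)\xi_a(y)$, where $r\ge1$ and the products $\xi_a\eta_b$ have distinct degrees. For $a>r$, append
$$\xi_a=\tau_a\cos\pi k_ax,\qquad\eta_a=\tau_a(\cos\pi k_ax+\cos\pi k_a'x).$$
Choose the frequencies in the order $k_{r+1},k'_{r+1},k_{r+2},\dots$, each more than twice all earlier ones. The products still have distinct degrees.

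Let $\delta_n>0$ be the minimum of $\|\sum_{a,b\le n}c_{ab}\xi_a\eta_b\|_\infty$ over $\max|c_{ab}|=1$. As in Erdős and Straus (1953), choose $\tau_a>0$ decreasing so fast that
$$\sum\nolimits_{\max(a,b)>n}\|\xi_a\eta_b\|_\infty\le\delta_n/n\qquad(n\ge r).$$
We can also ensure that the new density lies in $\mathcal C$ and is close to $p$. If $\sum c_{ab}\xi_a\eta_b=0$ with bounded coefficients, then $\max_{a,b\le n}|c_{ab}|\le\sup|c_{ab}|/n$ for all $n\ge r$. So all $c_{ab}$ vanish.

Take $H=H_0=H_1=\ell^2$ and $A(u)=\int u\,\xi\eta^\top dx$, so that (B.1) holds. A bounded functional that annihilates $A(V)$ takes values $c_{ab}$ on the matrix units with $\sum c_{ab}\xi_a\eta_b=0$. These values are therefore zero, which gives (C2). The operator $A(1)$ is the direct sum of a finite matrix and $\operatorname{diag}(\tau_a^2/2)$, which gives (C3). Condition (C1) is clear, and Proposition D.2 applies. ∎

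*Proof of Theorem 3.6.*

*Step 1: nearby signals with large RlEn.* We use the familiar device of imitating noise by a chaotic map. Take continuous $1$-periodic functions $\zeta_k$ such that $\zeta_k(U)$ converges in law to $N(0,\sigma^2)$ for $U$ uniform on $\mathbb I$. Let $X^k$ solve (1) with regression function $F(z)+\zeta_k(k^2z_1)$ and innovation standard deviation $1/k$. Write $X^k_t=S_t+\varepsilon_t/k$, so that
$$S_{t+1}=F(X^k_t,\dots,X^k_{t-m+1})+\zeta_k(k^2S_t+k\varepsilon_t).$$
Given the observations before time $t$, the argument of $\zeta_k$ modulo one tends to the uniform law in total variation, uniformly in those observations. Also $X^k_t-S_t\to0$ in probability. So the laws of $(S_t)$ are tight, and every limit is the stationary solution of (1). Hence $X^k$ converges weakly to $X$, and $(S_t,X_t^k)$ converges weakly to $(X_t,X_t)$.

Mutual information is lower semicontinuous under weak convergence (Posner, 1975), and it is infinite for the pair $(X_t,X_t)$. Since $S_t$ is a function of the $m$ preceding observations, the RlEn of $X^k$ tends to infinity.

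By Theorem 3.4(c) and the continuity property, each $X^k$ is a weak limit of flexible models with regression functions in $\mathcal F_m^\infty$. Using lower semicontinuity again, every weak neighbourhood of $X$ contains such a model $X'$ with RlEn above $b$.

*Step 2: the channels.* We may assume that $\epsilon<\min q_0$. By Fejér's theorem and polynomial approximation, there are an $n$ and an open ball $B\subset V^n$ such that $1+\sum_{i\le n}u_i(x)\cos\pi iy$ is within $\epsilon/2$ of $q_0$ for all $\mathbf u\in B$. After passing to a smaller ball, we may assume that $B$ consists of good tuples for $X$. Then $M_n(B)$ is open.

Choose $X'$ from Step 1 so close to $X$ that its moment map $M_n'$ sends the centre of $B$ into $M_n(B)$. Good tuples for $X'$ are dense. So there are $\mathbf u,\mathbf u'\in B$, good for $X$ and $X'$ respectively, with $M_n(\mathbf u)=M_n'(\mathbf u')$.

Run the construction of Appendix C from this pair, with perturbations so small that the first $n$ entries stay in $B$. In Lemma B.1, take $\epsilon_i=1$ for $i\le n$, and take the later weights so small that their total contribution is below $\epsilon/2$. Both channel densities are then positive and within $\epsilon$ of $q_0$. ∎
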